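# Optimal KL-inf Thresholds for Heavy-Tailed Means under Martingale Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the threshold of the $\mathrm{KL}_{\inf}$ confidence interval for a heavy-tailed mean when the mean and $d$ moment bounds hold conditionally on the past. The known threshold pays one $\log n$ for each of the $d+1$ dual multipliers, whereas Rana, Iyer, Deep and Juneja recently showed that independent data require none. We ask how many of these logarithms dependence actually forces. The answer is one half, however many moments are bounded. For $d$ absolute moments, the smallest valid threshold is $\log(\sqrt{n\log n}/\delta)+O(1)$, and the last term is asymptotically at most $\log(2d)$. For one moment we find its limit, which is zero for a second moment. We also give an explicit threshold $\frac12\log n+O(\log\log n)$, valid at all sample sizes simultaneously, for arbitrary superlinear convex constraints. Without convexity, $d$ constraints can force $\frac d2\log n$.

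## 1 Introduction

Suppose that heavy-tailed observations arrive one at a time, and that their distribution may react to the past while their conditional mean stays equal to an unknown number $m$. Importance-weighted rewards in an adaptive experiment are of this kind. A confidence interval for $m$ must then be valid for every rule by which the next distribution might be chosen.

Fix functions $f_1,\dots,f_d\ge0$ and bounds $B_1,\dots,B_d$. The main example is $f_j(y)=|y|^{p_j}$ with $1<p_1<\dots<p_d$. Let $\mathcal M$ be the set of laws of sequences $X_1,X_2,\dots$ such that, for all $i$ and $j$,
$$\mathbb E[X_i\mid X_1,\dots,X_{i-1}]=m,\qquad \mathbb E[f_j(X_i)\mid X_1,\dots,X_{i-1}]\le B_j .$$
Write $\kappa f=\int f\,d\kappa$, let $\hat\eta_n$ be the empirical distribution, and put
$$\mathrm{KL}_{\inf}(\hat\eta_n,x)=\inf\{\mathrm{KL}(\hat\eta_n,\kappa):\ \kappa\text{ has mean }x,\ \kappa f_j\le B_j\text{ for all }j\}.$$
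The KL-based interval accepts the candidates $x$ at which $n\,\mathrm{KL}_{\inf}(\hat\eta_n,x)$ is at most a threshold. With $T_n=n\,\mathrm{KL}_{\inf}(\hat\eta_n,m)$, the smallest threshold that is valid at the candidate $m$ is
$$\beta^*(n,\delta)=\inf\Big\{\beta:\ \sup_{\mathbb P\in\mathcal M}\mathbb P(T_n>\beta)\le\delta\Big\}.$$

The mixture argument of Agrawal et al. (2021a, Proposition 5; 2021b, Lemma F.1) gives
$$\beta^*(n,\delta)\le\log(1/\delta)+(d+1)\log(n+1)+1. \tag{1}$$
For independent data, Rana et al. (2026) remove the dependence on $n$ entirely, and they list an extension to martingale differences as an open direction. Between these results lies a question that we have not seen asked: *what does dependence cost, and is the cost paid again for each further moment bound?*

We prove the following.

1. **The threshold up to a constant.** For any $d$ absolute moments,
$$\beta^*(n,\delta)=\log(1/\delta)+\tfrac12\log n+\tfrac12\log\log n+O(1).$$
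The number of constraints affects only the constant (Theorem 2).
2. **The constant for one moment.** For $d=1$ the last term converges to an explicit limit. For a second-moment bound, $\beta^*(n,\delta)=\log(\sqrt{n\log n}/\delta)+o(1)$ (Corollary 3).
3. **A finite-sample bound.** An explicit threshold with leading term $\frac12\log n$ is valid for all $n$ simultaneously, for any superlinear convex constraints (Theorem 5).
4. **The role of convexity.** There are $d$ non-convex constraints for which $T_n$ can be forced above $\frac d2\log n-O(1)$ (Proposition 6).

**Roadmap.** Section 2 states the main theorem and outlines its proof. Section 3 treats general constraints, and Section 4 lists open problems. The proofs are in Appendix A.

### 1.1 Related work

**The closest results.** To our knowledge, (1) is the best previous bound for moment classes under martingale dependence. Shekhar and Agrawal (2026) use the same mixture argument for further constraint classes. For bounded observations there is only one multiplier, and the regret bound of Cover and Ordentlich (1996) gives $\frac12\log n$ (Orabona and Jun, 2024). We apply their bound in one direction of the dual domain. The new point is that convexity makes the other $d$ directions almost free. Ming et al. (2026, Example 3.4) show, with two observations, that their threshold $\log(1/\delta)$ for one multiplier can fail under sequential dependence.

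**Adaptive designs.** In linear regression, adaptive covariates are known to inflate self-normalized statistics (Lai and Wei, 1982; Lattimore, 2023; Chen et al., 2026). Recent upper bounds are given by Janz (2026). Our lower bound uses the same mechanism, namely observations orthogonal to the current estimate, and its dynamics resemble the iterated least squares of Lai and Robbins (1982).

Two further ideas are borrowed. Choosing each distribution so that a given betting strategy gains nothing is the principle of defensive forecasting (Vovk et al., 2005). Choosing a prior that makes a Laplace approximation constant is the principle behind Jeffreys' prior (Clarke and Barron, 1994).

## 2 Main result and proof idea

### 2.1 Setup

Except in Proposition 6, each $f_j$ is convex and *superlinear*, meaning that $f_j(y)/|y|\to\infty$ as $|y|\to\infty$. We fix $m$ with $f_j(m)<B_j$ for all $j$, and replace $X_i$ by $X_i-m$. With $f_j'(m)$ a subgradient, define
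$$\psi_j(y)=\frac{f_j(m+y)-f_j(m)-f_j'(m)y}{B_j-f_j(m)} .$$
Then $\psi_j\ge0=\psi_j(0)$. The conditions defining $\mathcal M$ say that $X_i$ has conditional mean zero and $\psi_j(X_i)$ has conditional mean at most one.

For $a<0<b$, let $\nu_{a,b}$ be the mean-zero law on $\{a,b\}$. Its variance is $-ab$. For $u\in\mathbb R$, the equation $\psi_j(y)=1+uy$ has exactly two roots $a<0<b$. We denote the corresponding law by $\nu_u^j$ and its standard deviation by $\sigma_j(u)$. It satisfies $\nu^j_u\psi_j=1$. Let
$$\bar s_j(u)=\frac1{1+\sup_y\{uy-\psi_j(y)\}},\qquad J=\sum_{j=1}^d\int_{\mathbb R}\sigma_j\bar s_j\,du,\qquad J_*=\sup_{j,I}\int_I\sigma_j\bar s_j\,du .$$
The supremum is over all $j$ and all intervals $I$ such that $\nu^j_u$ satisfies all $d$ constraints for every $u\in I$. Lemma 10 shows that $0<J_*\le J\le4\pi d$. If $d=1$, then $J_*=J$.

### 2.2 Dual representation

Consider the functions
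$$h(y)=w_0+\sum_{j=1}^dw_j\psi_j(y)-vy,$$
each regarded as its coefficient vector $(w_0,\dots,w_d,v)$, and put $\mu(h)=w_0+\dots+w_d$. Let $\mathcal C$ be the cone on which all $w_j\ge0$ and $h\ge0$ on $\mathbb R$. Its base $\mathcal H=\{h\in\mathcal C:\mu(h)=1\}$ is compact and convex. Write $W_n(h)=\prod_{i\le n}h(X_i)$.

**Lemma 1** (Rana et al., 2026, Appendix A.7). *For every sample, $T_n=\max_{h\in\mathcal H}\log W_n(h)$.*

The cited identity is one-sided. It requires a law with mean larger than $m$ that satisfies all constraints strictly, and a point mass near $m$ is such a law. We apply it to both signs of the data. The larger of the two one-sided projections is $\mathrm{KL}_{\inf}$, by Lemma 1 of that paper, whose proof uses only convexity of the class.

Each $W_n(h)$ with $h\in\mathcal H$ is a nonnegative supermartingale under every $\mathbb P\in\mathcal M$. Ville's inequality gives, for every finite measure $\pi$ on $\mathcal H$,
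$$\mathbb P\Big(\exists n:\ \int W_n\,d\pi\ge A\Big)\le\frac{\pi(\mathcal H)}A. \tag{2}$$

### 2.3 Main result

Put $L_n=\frac12\log n+\frac12\log\log n$.

**Theorem 2.** *Let $f_j(y)=|y|^{p_j}$ with $1<p_1<\dots<p_d$, and let $x\in\mathbb R$.*

*(a) (Upper bound.)*
$$\lim_{n_0\to\infty}\ \sup_{\mathbb P\in\mathcal M}\mathbb P(\exists n\ge n_0:\ T_n\ge L_n+x)\le\frac J{2\pi}e^{-x}.$$

*(b) (Lower bound.)*
$$\sup_{\mathbb P\in\mathcal M}\mathbb P\Big(\liminf_{n\to\infty}(T_n-L_n)>x\Big)\ge\min\Big\{1,\frac{J_*}{2\pi}e^{-x}\Big\}.$$
*Bounded sequences with two-point conditional laws suffice, and probability one is attained if $x<\log(J_*/2\pi)$. Part (b) holds for all superlinear convex constraints.*

**Corollary 3.** *For absolute moments and every $\delta\in(0,1)$, as $n\to\infty$,*
$$\log\frac{J_*}{2\pi}-o(1)\le\beta^*(n,\delta)-\log\frac{\sqrt{n\log n}}\delta\le\log\frac J{2\pi}+o(1).$$
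*For $d=1$ the two sides agree. For $d=1$ and $p_1=2$,*
$$\beta^*(n,\delta)=\log\frac{\sqrt{n\log n}}\delta+o(1).$$

The upper bound follows from (a), and the lower bound from (b) and Fatou's lemma. For a second moment, rescale so that $\psi_1(y)=y^2$. Then $\sigma_1\equiv1$ and $J=\int(1+u^2/4)^{-1}du=2\pi$.

### 2.4 Consequences for the confidence interval

Part (a) controls all large sample sizes at once. For $d=1$, validity at all large times therefore costs asymptotically nothing beyond validity at one time. The growth of the threshold is caused by dependence.

Part (b) shows that the thresholds of Rana et al. do not extend to martingale differences. There is a bounded sequence in $\mathcal M$ for which, almost surely, $T_n\ge\frac12\log n$ for all large $n$. The true mean then eventually stays outside the acceptance sets of both their interval and their confidence sequence. At such times, each procedure either misses the mean or has an empty acceptance set and reports the trivial interval.

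**Remark 4** (Scope). The lower bound concerns the statistic $\mathrm{KL}_{\inf}$. Other constructions, such as the Catoni-type sequences of Wang and Ramdas (2023), tolerate the same dependence without a $\log n$ term. Theorem 2 is asymptotic and is stated for a fixed $m$. The threshold in the next section is valid at every $n$ and does not depend on $m$.

### 2.5 A proof sketch of Theorem 2

Let $\hat h$ be the maximizer in Lemma 1. By convexity it equals one at just two points $a<0<b$. Subtract from each $\psi_j$ its secant through these points. This writes $\hat h-1$ as a sum of $d$ functions that all have the same sign at every $y$. We show that each of them can be shrunk separately by a fraction $1/T_n$ at a bounded loss in $\log W_n$. So the set of near-maximizers is wide in $d$ directions, and only the remaining direction has width $n^{-1/2}$.

For absolute moments, only finitely many two-point laws attain two of the bounds. This makes maximizers with two active constraints negligible. With one active constraint, the two curvatures of $\log W_n$ are about $2T_n$ and $n\sigma_j^2$. A mixture of total mass $J$ is then at least about $2\pi e^{T_n}/\sqrt{2nT_n}$, and (2) gives (a).

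For (b), each observation is placed at the two points where the posterior mean of $h$ equals one. The mixture then stays exactly constant. The posterior nevertheless concentrates, so the maximum of $W_n$ must grow.

## 3 General constraints

For $n\ge1$ and $\delta\in(0,1)$, let $\beta_n(\delta)$ be the smallest $\beta\ge2$ such that
$$\beta\ge\log\frac{2\sqrt{n+1}}\delta+2+d\log\Big(2e\beta\big(1+\log(3n+\beta)\big)^2\Big). \tag{3}$$

**Theorem 5.** *For all superlinear convex $f_1,\dots,f_d$ and every $\mathbb P\in\mathcal M$,*
$$\mathbb P\big(\exists n\ge1:\ T_n\ge\beta_n(\delta)\big)\le\delta.$$

For fixed $d$ and $\delta$, we have $\beta_n(\delta)=\frac12\log n+3d\log\log n+O(1)$. The coefficient $\frac12$ is optimal for every such class, by Theorem 2(b).

For $d=1$ and $\delta=0.05$, the threshold is about $19.8$ at $n=10^4$ and $23.0$ at $n=10^6$. The earlier two-sided threshold, as tabulated by Rana et al., is $23.1$ and $32.3$.

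The concentration bound of Rana et al. for independent data allows arbitrary measurable constraints. Under dependence, the shape of the constraints matters.

**Proposition 6.** *For every $d\ge1$ there are measurable $f_1,\dots,f_d\ge0$, bounds $B_j$, and a bounded sequence in $\mathcal M$ such that $T_n\ge\frac d2\log n-O(1)$ almost surely.*

## 4 Conclusion and open problems

Under martingale dependence, the $\mathrm{KL}_{\inf}$ threshold for absolute moments is $\log(\sqrt{n\log n}/\delta)$ up to a constant, whatever the number of moments. Three questions remain.

1. *The constant for $d\ge2$.* We only place it between $\log(J_*/2\pi)$ and $\log(J/2\pi)$.
2. *General convex constraints.* Here we only place the coefficient of $\log\log n$ between $\frac12$ and $3d$.
3. *Finite samples.* An explicit threshold matching Corollary 3 would improve considerably on (3).

## A Proofs

Theorem 5 comes first, because both parts of Theorem 2 use it.

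### A.1 The maximizer

Fix a sample with $T=T_n>0$. Let $\hat h\in\mathcal H$ be a maximizer, with coefficients $\hat w_j$ and $\hat v$. Put
$$\hat h_i=\hat h(X_i)>0,\qquad r_i=1-\frac1{\hat h_i},\qquad \ell(h)=n\mu(h)-\sum_i\frac{h(X_i)}{\hat h_i}.$$

**Lemma 7.** *The linear functional $\ell$ is nonnegative on $\mathcal C$, and $\ell(\hat h)=0$. Moreover,*
$$0\le\sum_ir_i=\ell(1)\le T,\qquad \sum_ir_i^2\min(1,\hat h_i)\le2T,\qquad \frac1{\hat h_i}\le2T+2. \tag{4}$$
*In particular, $\sum_ir_i^2\le4(T+1)^2$ and $\sum_i|r_i|\le2(T+1)\sqrt n$.*

*Proof.* Differentiating $\log W_n$ from $\hat h$ towards $h\in\mathcal H$ gives $\ell(h)\ge0$. This extends to $\mathcal C$ by homogeneity, and $\ell(\hat h)=0$ is immediate.

Let $\omega_i=\log\hat h_i-r_i$, so that $T=\sum_i\omega_i+\ell(1)$. We have
$$\omega_i=\int_0^{r_i}\frac{t\,dt}{1-t}\ge\frac{r_i^2}2\min(1,\hat h_i).$$
This proves the first two claims in (4). The third follows from $\omega_i\le T$ and $\log y\le y/2$ at $y=1/\hat h_i$. ∎

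Let $\hat s=\hat w_1+\dots+\hat w_d=1-\hat h(0)$. It is positive, since otherwise $\hat h\equiv1$ and $T=0$. Hence $\hat h=1$ at exactly two points $a<0<b$, and convexity gives
$$|\hat h(y)-1|\ge\frac{\hat s\,\mathrm{dist}(y,\{a,b\})}{\max(|a|,b)}\qquad(y\in\mathbb R). \tag{5}$$

Let $\vartheta_j$ be the slope of the secant of $\psi_j$ through $a$ and $b$. Its intercept is $\nu_{a,b}\psi_j$. Define
$$G_j(y)=\psi_j(y)-\nu_{a,b}\psi_j-\vartheta_jy,\qquad h^{(t)}=1+\sum_jt_j\hat w_jG_j\quad(t\in[0,1]^d).$$
At $t=(1,\dots,1)$ this is $\hat h$, since the difference is affine and vanishes at $a$ and $b$.

Every $G_j$ is nonpositive on $[a,b]$ and nonnegative elsewhere. So $h^{(t)}$ lies pointwise between $1$ and $\hat h$, and belongs to $\mathcal C$. In particular $\hat h-\hat w_jG_j\in\mathcal C$, and Lemma 7 gives
$$\hat w_j\,\ell(G_j)\le0. \tag{6}$$

We use the following coordinates on $\mathcal H$. For $z\in[0,\infty)^d$, write $|z|=\sum_jz_j$ and
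$$\phi_{z,v}(y)=\frac{1+\sum_jz_j\psi_j(y)-vy}{1+|z|},\qquad \mathcal V(z)=\{v:\phi_{z,v}\ge0\}.$$
The set $\mathcal V(z)$ is a compact interval that grows with $z$. Let $\varpi$ be the law of $z$ under which the $\log z_j$ are independent with density $t\mapsto\frac12(1+|t|)^{-2}$.

**Lemma 8.** *For every $\beta\ge2$ there is a box $\mathcal Q$ with*
$$\varpi(\mathcal Q)\ge\big(2\beta(1+\log(3n+\beta))^2\big)^{-d}$$
*and the following property. For each $z\in\mathcal Q$ there is a vector $0\le z^\circ\le z$, with $|z-z^\circ|\le d/n$ and $|z^\circ|\le(1+\beta)\hat s$, such that $v=\langle z^\circ,\vartheta\rangle$ lies in $\mathcal V(z^\circ)$ and*
$$\log W_n(\phi_{z,v})\ge(1-2/\beta)T-d,\qquad(1+|z|)\phi_{z,v}\ge\min(1,\hat h).$$

*Proof.* **Step 1: shrinking the components.** The function $\Lambda(h)=\log W_n(h)-n(\mu(h)-1)$ is concave. It satisfies $\Lambda(\hat h)=T$ and $\Lambda(h)\le\log W_n(h/\mu(h))$. By the definition of $\ell$,
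$$\Lambda(h^{(t)})=\sum_i\Big[\log h^{(t)}(X_i)-\frac{h^{(t)}(X_i)-1}{\hat h_i}\Big]-\sum_jt_j\hat w_j\ell(G_j).$$
Each bracket equals $\int_1^y(1/t-1/\hat h_i)\,dt$ for some $y$ between $1$ and $\hat h_i$, so it is nonnegative. With (6), this gives $\Lambda(h^{(t)})\ge0$ on $[0,1]^d$. Put $\eta=1/\beta$. By concavity,
$$\Lambda(h^{(t)})\ge(1-2\eta)T\qquad\text{for }t\in[1-2\eta,1]^d. \tag{7}$$

**Step 2: changing coordinates.** Let $s_j=\hat w_j\nu_{a,b}\psi_j\ge0$. Evaluating $\hat h$ at zero shows that $\sum_js_j=\hat s$. Let $\tau=1/(1-e^{-\eta}\hat s)\le1+\beta$. Given $\tau_j\in[e^{-\eta}\tau,\tau]$, set
$$t_j=\frac{\tau_j}{1+\sum_k\tau_ks_k},\qquad z^\circ_j=\tau_j\hat w_j,\qquad v=\langle z^\circ,\vartheta\rangle.$$
The denominator lies in $[\tau,e^\eta\tau]$, so $t_j\in[e^{-2\eta},1]$. Direct substitution gives
$$\Big(1+\sum_k\tau_ks_k\Big)h^{(t)}=(1+|z^\circ|)\,\phi_{z^\circ,v}.$$
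Thus $v\in\mathcal V(z^\circ)$, the right side is at least $\min(1,\hat h)$, and (7) yields $\log W_n(\phi_{z^\circ,v})\ge(1-2\eta)T$.

**Step 3: small coordinates.** If $\tau\hat w_j\ge e^{-\eta}/n$, let the $j$th side of $\mathcal Q$ be $[e^{-\eta}\tau\hat w_j,\tau\hat w_j]$ and take $z_j^\circ=z_j$. Otherwise let it be $[e^{-\eta}/n,1/n]$ and take $z_j^\circ=\tau\hat w_j$.

Passing from $z^\circ$ to $z$ increases the numerator of $\phi$ and multiplies its denominator by at most $e^{d/n}$. This costs at most $d$ in $\log W_n$. Each side has logarithmic length $\eta$, and $|\log z_j|\le\log(3n+\beta)$ on it. The bound on $\varpi(\mathcal Q)$ follows. ∎

### A.2 Proof of Theorem 5

For the arcsine law on $[0,1]$, the two-asset bound of Cover and Ordentlich (1996) gives, for integers $k,l\ge0$,
$$\int t^k(1-t)^l\,\frac{dt}{\pi\sqrt{t(1-t)}}\ge\frac{\max_tt^k(1-t)^l}{2\sqrt{k+l+1}}. \tag{8}$$
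We need a version that improves on short segments.

**Lemma 9.** *Let $q$ be the arcsine law on a segment $[h',h'']\subset\mathcal H$, and let $h$ be a point of the segment with $W_n(h)>0$. Then*
$$\int W_n\,dq\ge\frac{W_n(h)}{2\sqrt{1+\sum_i\varepsilon_i}},\qquad\text{where }\ \varepsilon_i=\frac{|h'(X_i)-h''(X_i)|}{\max(h'(X_i),h''(X_i))}\le1.$$

*Proof.* Parametrize the segment by $t\in[0,1]$. The $i$th factor of $W_n$ is a constant multiple of $1-\varepsilon_i+\varepsilon_it_i$, where $t_i$ is $t$ or $1-t$. Expand the product over subsets $S\subseteq\{1,\dots,n\}$ and apply (8) to each term.

The resulting lower bound is $W_n(h)\,\mathbb E[1/(2\sqrt{|S|+1})]$. Here $S$ contains each $i$ independently with probability $\varepsilon_it_i/(1-\varepsilon_i+\varepsilon_it_i)\le\varepsilon_i$, evaluated at the parameter of $h$. Jensen's inequality finishes the proof. ∎

*Proof of Theorem 5.* Let $\pi$ be the law of $\phi_{z,v}$ when $z\sim\varpi$ and $v$ has the arcsine law on $\mathcal V(z)$. Suppose that $T_n\ge\beta=\beta_n(\delta)$. By Lemmas 8 and 9, and then (3),
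$$\int W_n\,d\pi\ge\frac{e^{\beta-2-d}}{2\sqrt{n+1}}\big(2\beta(1+\log(3n+\beta))^2\big)^{-d}\ge\frac1\delta .$$
Now apply (2). ∎

### A.3 Two-point laws

**Lemma 10.** $0<J_*\le J\le4\pi d$.

*Proof.* Fix $j$ and $s\in(0,1)$. The set $\{u:\bar s_j(u)\ge s\}$ is an interval $[u_-,u_+]$ containing zero. Let $0<u<u_+$, and let $a,b$ be the atoms of $\nu_u^j$.

From $1+ua=\psi_j(a)\ge0$ we get $|a|\le1/u$. From $1/s\ge1+u_+b-\psi_j(b)=(u_+-u)b$ we get $b\le1/(s(u_+-u))$. Hence $\int_0^{u_+}\sigma_j\,du\le\pi/\sqrt s$, and the same holds on $[u_-,0]$. Integrating over $s$ gives $\int\sigma_j\bar s_j\,du\le4\pi$.

For each $\theta>0$ there is a unique $r>0$ with $\max_k\nu_{-r,\theta r}\psi_k=1$, and it is continuous in $\theta$. The $d$ closed sets of $\theta$ on which a given constraint is attained cover $(0,\infty)$. One of them therefore contains an interval. The corresponding laws are $\nu^j_u$ for $u$ in a nondegenerate interval, so $J_*>0$. ∎

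From here to the end of A.4, $f_j(y)=|y|^{p_j}$ and $p=p_d$.

**Lemma 11.** *For $j<k$, the set $Z=\{(a,b):\nu_{a,b}\psi_j=\nu_{a,b}\psi_k=1\}$ is finite. There are $C,\kappa>0$ such that, for small $\varepsilon$, every pair at which both moments are within $\varepsilon$ of one lies within $C\varepsilon^\kappa$ of a point of $Z$.*

*Proof.* The set $\{\nu_{a,b}\psi_j\ge\frac12,\ \nu_{a,b}\psi_k\le2\}$ is compact in $(-\infty,0)\times(0,\infty)$. Indeed, the second bound makes $|y|$ and $\psi_j$ uniformly integrable. Any weak limit of these laws has mean zero, has at most two atoms, and is not the point mass at zero.

The map from $(a,b)$ to the intercept and slope of the secant of $\psi_j$ is a $C^1$ diffeomorphism onto $(0,\infty)\times\mathbb R$. At a cost $O(\varepsilon)$ we may thus move the intercept to one. It remains to show that $F(u)=\nu_u^j\psi_k-1$ has finitely many zeros, each of finite order.

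The zeros form a bounded set. The function $F$ is $C^1$, and it is real-analytic except at one possible value $u_0$, at which an atom equals $-m$. Its intervals of analyticity are unbounded, so it vanishes identically on none of them. It therefore suffices to prove $F'(u_0)\ne0$.

With $G_j$ equal to $\psi_j$ minus its secant, the gradient of $\nu_{a,b}\psi_j$ is
$$\big(\nu_{a,b}(\{a\})G_j'(a),\ \nu_{a,b}(\{b\})G_j'(b)\big)\ne0,$$
and similarly for $k$. If $F'(u_0)=0$, the two gradients are parallel. In the original coordinates, some function $|y|^{p_k}-\lambda|y|^{p_j}$ then has the same tangent line at $0$ and at a point $y\ne0$. So it vanishes together with its derivative at $y$. This forces $p_j=p_k$, a contradiction. ∎

### A.4 Proof of Theorem 2(a)

Call a sample of size $n$ *regular* if
$$\tfrac12\log n\le T_n\le\log n\qquad\text{and}\qquad\sum_{i\le n}\psi_j(X_i)\le n\log^2n\ \text{ for all }j.$$
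Since $|y|\le C(1+\psi_j(y))$, a regular sample has $\sum_i|X_i|\le Cn\log^2n$.

The next three lemmas are deterministic. Their constants $c,C>0$, their $o(1)$ terms, and the meaning of "large $n$" do not depend on the sample. The first lemma reduces the problem to one constraint.

**Lemma 12.** *There are $\alpha,\alpha'\in(0,\frac12)$ and a finite measure $\pi_0$ on $\mathcal H$ with the following property. Let $n$ be large and the sample regular. If $\hat s<n^{-\alpha}$, or if two of $\hat w_1,\dots,\hat w_d$ are positive, then $\int W_n\,d\pi_0\ge n^{\alpha'/3}$.*

*Proof.* **Step 1: active constraints are almost attained by $\nu_{a,b}$.** Suppose that $\hat s\ge n^{-\alpha}$, and put $K=\max(1,|a|,b)$. We have $|\hat v|\le C$ and $\psi_j(y)\ge c|y|^{p_1}-C$. The equations $\hat h(a)=\hat h(b)=1$ therefore give $K\le Cn^{\alpha/(p_1-1)}$.

Let $R=n^{1/(4p)}$, which exceeds $2K$ if $\alpha$ is small. On $[-R,R]$, the function $G_j$ is $Cn^{1/4}$-Lipschitz and vanishes at $a$ and $b$. So (5) gives $|G_j|\le Cn^{1/4}(K/\hat s)|\hat h-1|$ there. Outside this interval, $\hat h\ge\hat sR/(2K)$ and $|G_j(y)|\le\psi_j(y)+CK^p|y|$. Consequently,
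$$\sum_i\frac{|G_j(X_i)|}{\hat h_i}\le\frac{Cn^{1/4}K}{\hat s}\sum_i|r_i|+\frac{CK^{p+1}}{\hat sR}\,n\log^2n .$$
By Lemma 7, this is $o(n^{1-\alpha})$ once $\alpha$ is fixed small enough.

Since $G_j+CK^p\in\mathcal C$, we have $\ell(G_j)\ge-CK^pT$. If $\hat w_j>0$, then also $\ell(G_j)\le0$ by (6). As $\mu(G_j)=1-\nu_{a,b}\psi_j$, it follows that
$$|\nu_{a,b}\psi_j-1|\le n^{-\alpha}\qquad\text{whenever }\hat w_j>0.$$
If two constraints are active, Lemma 11 places the slope vector $\vartheta$ within $Cn^{-\alpha\kappa}$ of a fixed finite set $\mathcal Z\subset\mathbb R^d$. We add the zero vector to $\mathcal Z$.

**Step 2: locating $v$.** Apply Lemma 8 with $\beta=\log n$. We claim that there is a fixed $\alpha'\in(0,\frac12)$ such that, in either case of the statement, some $\vartheta^0\in\mathcal Z$ satisfies
$$|v-\langle z,\vartheta^0\rangle|\le n^{-\alpha'}\qquad\text{for all }z\in\mathcal Q. \tag{9}$$
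If $\hat s\ge n^{-\alpha}$, this follows from Step 1 and the bounds on $z^\circ$. If $\hat s<n^{-\alpha}$, then $|z^\circ|\le n^{-\alpha/2}$. Evaluating $\phi_{z^\circ,v}\ge0$ at $y=\pm n^{\alpha/(2p)}$ gives $|v|\le Cn^{-\alpha/(2p)}$, so we may take $\vartheta^0=0$.

**Step 3: the mixture.** For $k\ge1$ and $\vartheta^0\in\mathcal Z$, draw $z\sim\varpi$. Then draw $v$ from the arcsine law on
$$\{v\in\mathcal V(z):|v-\langle z,\vartheta^0\rangle|\le2^{-k\alpha'}\},$$
discarding $z$ if this set is empty. Let $\pi_0$ be the sum of the resulting measures on $\mathcal H$, with weights $k^{-2}$.

Take $2^k\le n<2^{k+1}$ and $z\in\mathcal Q$. By (9), the segment contains the point $\phi_{z,v}$ of Lemma 8. The last inequality of that lemma and (4) give $\varepsilon_i\le Cn^{-\alpha'}T|X_i|$ in Lemma 9. Therefore
$$\int W_n\,d\pi_0\ge e^Tn^{-(1-\alpha')/2}(\log n)^{-C}\ge n^{\alpha'/3}.\qquad∎$$

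In the remaining case exactly one constraint $j$ is active. We drop its index from $\psi$, $\sigma$ and $\bar s$, and write
$$h_{s,u}(y)=1+s(\psi(y)-1-uy),\qquad0<s\le\bar s(u).$$
Put $\rho=s/\bar s(u)$, so that $\min h_{s,u}=1-\rho$. Also put $\langle u\rangle=1+|u|$ and $\zeta=s\langle u\rangle$. Let $\Theta_j$ be the open parameter set $\{0<\rho<1\}$. Hats denote values at $\hat h$.

The function $1/\bar s$ is convex and comparable to $\langle u\rangle^q$, where $q=p_j/(p_j-1)$. Hence
$$|(\log\bar s)'(u)|\le C/\langle u\rangle,\qquad \zeta\le C\rho\langle u\rangle^{1-q}. \tag{10}$$
In particular, $\{\zeta(1-\rho)\ge\gamma\}$ is compact in $\Theta_j$ for every $\gamma>0$. The next lemma handles maximizers outside these sets.

**Lemma 13.** *There is a finite measure $\pi_j$ on $\Theta_j$ such that, for large $n$ and every regular sample with $\hat h=h_{\hat s,\hat u}$ and $\hat s\ge n^{-\alpha}$,*
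$$\int W_n\,d\pi_j\ge c\,(\hat\zeta\Delta)^{-1/4}e^{T-L_n},\qquad\text{where }\Delta=1-\hat\rho+1/T.$$

*Proof.* Take
$$d\pi_j=\zeta^{1/4}(1-\rho)^{-3/4}\,\frac{d\rho}\rho\,\frac{du}{\langle u\rangle},$$
which is finite by (10).

By (4) and $\hat h_i\ge1-\hat\rho$, we have $\sum_ir_i^2\le CT/\Delta$. If $\hat\rho<1$, then $\hat h$ minus a small constant is in $\mathcal C$, so $\sum_ir_i=\ell(1)=0$.

Let $Y_i=\hat\zeta X_i/\hat h_i$. Since $\bar s(\hat u\pm\langle\hat u\rangle)\ge c\,\bar s(\hat u)$, we have $\hat h+C\pm\hat\zeta y\in\mathcal C$. Lemma 7 then gives
$$\Big|\sum_iY_i\Big|\le CT,\qquad|Y_i|\le C(1+|r_i|)\le CT.$$
From $\ell(1+\psi)\ge0$ we get $\sum_i|Y_i|\le C\hat\zeta n$. Since $Y_i^2\le C|Y_i|+Cr_i^2$ and $\hat\zeta\ge n^{-\alpha}$, it follows that $\sum_iY_i^2\le C\hat\zeta n$.

Put $\varepsilon=\sqrt{\Delta/T}\in[1/T,\Delta]$ and $\xi_0=(\hat\zeta n)^{-1/2}\le n^{-1/4}$. Consider the rectangle
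$$(1-\varepsilon)\hat\rho\le\rho\le\hat\rho,\qquad u=\hat u+\xi\langle\hat u\rangle,\quad|\xi|\le\xi_0.$$
On it, (10) gives $s=\theta\hat s$ with $1-2\varepsilon\le\theta\le1+C\xi_0$. For large $n$,
$$h_{s,u}(X_i)/\hat h_i=1-(1-\theta)r_i-\theta\xi Y_i\ge\tfrac12,$$
where we used $-CT\le r_i\le1$.

Apply $\log(1+y)\ge y-y^2$ and sum over $i$. The quadratic terms are bounded by the estimates above. So are the linear terms, since either $\sum_ir_i=0$ or $\varepsilon=1/T$. Thus $W_n\ge ce^T$ on the rectangle.

On the rectangle $1-\rho\le2\Delta$, so its measure is at least
$$c\,\hat\zeta^{1/4}\Delta^{-3/4}\varepsilon\xi_0=c\,(\hat\zeta\Delta)^{-1/4}(nT)^{-1/2}.$$
Finally use $T\le\log n$. ∎

**Lemma 14.** *Fix a compact $D\subset\Theta_j$ and a small radius. For regular samples with $\hat h=h_{\hat s,\hat u}$ and $(\hat s,\hat u)\in D$, the disc $O$ of this radius around $(\hat s,\hat u)$ satisfies*
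$$\int_OW_n(h_{s,u})\,\sigma(u)\,ds\,du\ge(1-o(1))\frac{2\pi e^T}{\sqrt{nH}},\qquad H=\max\Big(T,\sum_ir_i^2\Big).$$

*Proof.* Here put $Y_i=X_i/\hat h_i$. Both $r_i$ and $Y_i$ are bounded on $D$. The maximizer is interior to $\Theta_j$, so $\sum_ir_i=\sum_iY_i=0$.

If $y\in\{a,b\}$ is the root nearest to $X_i$, then $Y_i-y=(X_i-y)/\hat h_i-yr_i=O(|r_i|)$ by (5). Hence $(Y_i-a)(Y_i-b)=O(|r_i|)$. Summing gives
$$\sum_iY_i^2=-nab+O(T\sqrt n)=(1+o(1))\,n\sigma(\hat u)^2.$$

Substitute $s=(1+\theta)\hat s$ and $\xi=s(u-\hat u)$. Then $ds\,du=d\theta\,d\xi/(1+\theta)$ and $h_{s,u}(X_i)/\hat h_i=1+\theta r_i-\xi Y_i$. On $|\theta|\le T^{-1/4}$, $|\xi|\le n^{-1/4}$,
$$\log W_n\ge T-\frac{1+o(1)}2\sum_i(\theta r_i-\xi Y_i)^2.$$
Averaging over the sign of $\xi$ removes the cross term, because $\cosh\ge1$. The two remaining Gaussian integrals give the claim. ∎

*Proof of Theorem 2(a).* Fix $\gamma\in(0,\frac14)$. Call $n\ge n_0$ a *crossing* if $T_n\ge L_n+x$. All probability bounds below are uniform over $\mathcal M$, and $o(1)$ refers to $n_0\to\infty$.

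**Step 1: localization.** By Theorem 5, the probability that $T_n>\log n$ for some $n\ge n_0$ is $o(1)$. By Markov's inequality, the moment condition for regularity fails somewhere in $2^k\le n<2^{k+1}$ with probability $O(k^{-2})$. So, outside an event of probability $o(1)$, every crossing is regular.

Lemma 12 and (2) discard a further probability $o(1)$. After this, every crossing has one active constraint $j$ and $\hat s\ge n^{-\alpha}$.

By Lemma 13 and (2), such a crossing with $\hat\zeta\Delta\le\gamma$ occurs with probability at most $Ce^{-x}\gamma^{1/4}$, where $C$ does not depend on $\gamma$. At all remaining crossings, the maximizer lies in the compact set $D_j=\{\zeta(1-\rho)\ge\gamma/2\}$.

**Step 2: few factors are much smaller than one.** Cover $D_j$ by finitely many open discs $O$ with closure in $\Theta_j$. Choose them so small that $|h(y)-h'(y)|\le\gamma/2$ whenever $h,h'\in O$ and $h(y)\le1$. Let $M_n^O=\int_OW_n\sigma\,ds\,du$. Let $N_n^O$ count the indices $i\le n$ for which $h(X_i)\le1-\gamma/2$ for all $h\in O$.

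At each counted index, $M_i^O/M_{i-1}^O\le1-\gamma/2$. Choose $\lambda>1$ such that $\lambda\sqrt y\le(1+y)/2$ for $0\le y\le1-\gamma/2$. Since $\sqrt y\le(1+y)/2$ always holds, $\lambda^{N_n^O}\sqrt{M_n^O}$ is a supermartingale.

At a remaining crossing, some $O$ contains a disc of fixed radius around the maximizer. Also $H\le CT$ by (4), because $\hat h$ is bounded below on $D_j$. Lemma 14 gives $M_n^O\ge c$. By Ville's inequality, outside an event of probability $o(1)$, every such crossing has $N_n^O\le\sqrt{\log n}$.

**Step 3: the main mixture.** Every index with $\hat h_i<1-\gamma$ is counted by $N_n^O$. Hence (4) gives $H\le2T/(1-\gamma)+C\sqrt{\log n}$.

Let $\pi^*$ be the sum over $j$ of the measures $\sigma_j(u)\,ds\,du$ on $\Theta_j$. Its total mass is $J$. The function $e^T/\sqrt T$ is increasing for $T\ge1$, and $2(L_n+x)\sim\log n$. So Lemma 14 gives, for large $n_0$,
$$\int W_n\,d\pi^*\ge(1-\gamma)\frac{2\pi e^T}{\sqrt{2nT}}\ge(1-2\gamma)\,2\pi e^x.$$
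By (2), the probability of a crossing is at most
$$\frac{Je^{-x}}{2\pi(1-2\gamma)}+Ce^{-x}\gamma^{1/4}+o(1).$$
Let $n_0\to\infty$ and then $\gamma\to0$. ∎

### A.5 Proof of Theorem 2(b)

The constraints are now arbitrary superlinear convex functions. Fix $j$ and a compact interval $I$ in the interior of an interval allowed in the definition of $J_*$. We keep the notation $h_{s,u}$ and drop the index $j$. For small $\gamma>0$, let
$$D=\{(s,u):u\in I,\ \gamma\le s/\bar s(u)\le1-\gamma\},\qquad M_n=\int_DW_n(h_{s,u})\,\sigma(u)\,ds\,du.$$
These choices can make $M_0$ arbitrarily close to $J_*$. Let $\Pi_n$ be the probability measure on $D$ with density $W_n\sigma/M_n$, and put
$$\tilde u_n=\frac{\int su\,d\Pi_n}{\int s\,d\Pi_n}\in I.$$

**Step 1: the sequence.** Fix a level $A>0$ and a small $\eta>0$. Given the past, draw $X_i$ from $\nu_{u_i}$, where
$$u_i=\tilde u_{i-1}+\eta\,\mathbf 1\{M_{i-1}<A\}.$$
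This sequence belongs to $\mathcal M$, and $c\le|X_i|\le C$. Since $\psi(X_i)=1+u_iX_i$,
$$h_{s,u}(X_i)=1+s(u_i-u)X_i,\qquad\frac{M_i}{M_{i-1}}=1+(u_i-\tilde u_{i-1})X_i\int s\,d\Pi_{i-1}.$$
So $M_n$ is a bounded martingale that becomes constant as soon as it is at least $A$. Call this event $E$.

If $A\le M_0$, then $E$ is certain. Otherwise $M_n\le(1+C\eta)A$ for all $n$. Outside $E$, every relative increment has size at least $c\eta$, so the limit of $M_n$ is zero. Therefore
$$\mathbb P(E)\ge\min\Big\{1,\frac{M_0}{(1+C\eta)A}\Big\}.$$
It suffices to prove that, almost surely on $E$,
$$\liminf_n\,(T_n-L_n)\ge\log\frac A{2\pi}. \tag{11}$$
Indeed, we can then take $A$ slightly larger than $2\pi e^x$, $M_0$ close to $J_*$, and $\eta$ small.

Put $S_n=\sum_{i\le n}X_i$ and $V_n=\sum_{i\le n}X_i^2$. We work on a path in $E$ along which
$$T_n=O(\log n),\qquad S_n^2=O(n\log\log n),\qquad V_n-\sum_{i\le n}\sigma(u_i)^2=o(n).$$
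These hold almost surely. The first follows from Theorem 5, and the others from the iterated-logarithm bound and the strong law for bounded martingale differences. Constants may now depend on the path.

**Step 2: convergence of $u_n$.** On compact subsets of $(-1,\infty)$, we have $\log(1+y/2)-\frac12\log(1+y)\ge cy^2$. Since $\log W_n(h_{s/2,u})\le T_n$, it follows that
$$c\sum_{i\le n}(u_i-u)^2\le T_n-\tfrac12\log W_n(h_{s,u})\qquad\text{on }D. \tag{12}$$
Nonnegativity of $\mathrm{KL}(\Pi_n,\Pi_0)$ gives $\int\log W_n\,d\Pi_n\ge\log(M_n/M_0)$, which is nonnegative for large $n$.

Integrate (12) against $\Pi_n$. For large $n$ we have $u_{n+1}=\tilde u_n$, and $s$ is bounded above and below on $D$. Jensen's inequality therefore yields
$$\sum_{i\le n}(u_i-u_{n+1})^2\le C\log n.$$
Comparing this bound at $n$ and at $n'\in[n,2n]$ gives $n(u_{n+1}-u_{n'+1})^2\le C\log n$. Summing over dyadic blocks, $u_n$ converges to some $u_\infty$, with
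$$|u_n-u_\infty|\le C\sqrt{\log n/n}. \tag{13}$$

Consequently $V_n\sim n\sigma(u_\infty)^2$. By (12) and (13), the part of $D$ outside the window $|u-u_\infty|\le n^{-2/5}$ contributes $o(1)$ to $M_n$.

**Step 3: expansion in the window.** Let $\Sigma=[\frac\gamma2\bar s(u_\infty),(1-\frac\gamma2)\bar s(u_\infty)]$. For large $n$, the product of $\Sigma$ and the window contains the rest of $D$, and $h_{s,u}\ge\gamma/3$ on it.

Let $\chi(y)=\log(1+y)-y+y^2/2$. In the relevant range, $|\chi'(y)|\le Cy^2$. By (13), the series
$$\chi_\infty(s)=\sum_{i\ge1}\chi\big(s(u_i-u_\infty)X_i\big)$$
converges uniformly on $\Sigma$, so its sum is continuous. Replacing $u_\infty$ by a point of the window changes the first $n$ terms by at most $Cn^{-2/5}(\log^2n+n^{1/5})=o(1)$ in total.

Put $\bar u=\sum_{i\le n}u_iX_i^2/V_n$ and
$$q_n(s)=s\sum_{i\le n}(u_i-\bar u)X_i-\frac{s^2}2\sum_{i\le n}(u_i-\bar u)^2X_i^2.$$
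Completing the square gives, uniformly for $s\in\Sigma$ and $u$ in the window,
$$\log W_n(h_{s,u})=q_n(s)+\chi_\infty(s)+\frac{S_n^2}{2V_n}-\frac{V_n}2\Big(s(u-\bar u)+\frac{S_n}{V_n}\Big)^2+o(1).$$

Let $s^*$ maximize $q_n$ on $\Sigma$, and write $q^*=q_n(s^*)$. The square vanishes at a point of the window, by (13) and the bound on $S_n$. Hence
$$T_n\ge q^*+\chi_\infty(s^*)+\frac{S_n^2}{2V_n}-o(1). \tag{14}$$
Integrating the expansion over $u$ gives
$$A\le(1+o(1))\sqrt{\frac{2\pi}n}\;e^{S_n^2/(2V_n)}\int_\Sigma e^{q_n(s)+\chi_\infty(s)}\,\frac{ds}s. \tag{15}$$

**Step 4: the integral over $s$.** Since $S_n^2/V_n=O(\log\log n)$, inequality (15) already implies $q^*\ge(\frac12-o(1))\log n$.

The polynomial $q_n(s)-q^*+q^*(1-s/s^*)^2$ has degree at most two and vanishes at $0$ and $s^*$. It therefore equals $q_n'(s^*)(s-s^*)s/s^*$. This is nonpositive on $\Sigma$, by the optimality of $s^*$. Laplace's method now bounds the integral in (15) by
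$$(1+o(1))\,e^{q^*+\chi_\infty(s^*)}\sqrt{\pi/q^*}.$$
Together with (14), this gives
$$A\le(1+o(1))\frac{2\pi e^{T_n}}{\sqrt{n\log n}},$$
which is (11). ∎

### A.6 Proof of Proposition 6

Take $m=0$ and points $x_0<\dots<x_d$ in $(-1,1)$ with sum zero. Let $\nu$ be uniform on them, and let $P(y)=\prod_k(y-x_k)$. On $[-1,1]$, define
$$f_j(y)=A+y^{j+1}\quad(j<d),\qquad f_d(y)=A+P(y)-\sum_{1\le j<d}y^{j+1}.$$
Elsewhere put $f_j(y)=y^2$, and set $B_j=\nu f_j$. For large $A$ these functions are nonnegative, and the point masses at $\pm2$ satisfy all constraints strictly. The dual representation of Rana et al. thus applies.

Let $Y(y)=(y,f_1(y)-B_1,\dots,f_d(y)-B_d)$. On $[-1,1]$, the map $\lambda\mapsto P_\lambda=\langle\lambda,Y\rangle$ is a bijection from $\mathbb R^{d+1}$ to the polynomials of degree at most $d+1$ with $\nu$-mean zero. It sends $\lambda^0=(0,\eta,\dots,\eta)$ to $\eta P$.

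Take $\eta>0$ small and let $D$ be a small closed ball around $\lambda^0$. On $D$ the moment multipliers are positive and $1+\langle\lambda,Y\rangle\ge\frac12$ on $\mathbb R$. Writing $W_n(\lambda)=\prod_i(1+\langle\lambda,Y(X_i)\rangle)$, we obtain $T_n\ge\max_D\log W_n$.

For $\lambda\in D$, the polynomial $P_\lambda$ has $d+1$ simple roots close to the $x_k$. Give each root the $\nu$-mean of its Lagrange polynomial as its weight. These weights are close to $1/(d+1)$, and they define a probability measure $\nu_\lambda$. It agrees with $\nu$ on polynomials of degree at most $d$ and on $P_\lambda$. Hence $\nu_\lambda Y=0$. The matrix $\nu_\lambda(YY^\top)$ has rank $d$, because a polynomial of degree at most $d+1$ that vanishes at all these roots is a multiple of $P_\lambda$.

Let $q$ be uniform on $D$, and let $\lambda_n$ be the mean of the probability measure proportional to $W_n\,dq$. Draw $X_{n+1}$ from $\nu_{\lambda_n}$. The sequence is bounded and belongs to $\mathcal M$. Since $P_{\lambda_n}(X_{n+1})=0$, we have $\int W_n\,dq=1$ for all $n$.

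So $\lambda_n=\int\lambda W_n\,dq$ is a bounded martingale, and it converges almost surely. By the martingale strong law, $n^{-1}\sum_iY(X_i)Y(X_i)^\top$ converges to a matrix of rank $d$.

On $D$, the Hessian of $\log W_n$ is at most $-c\sum_iY(X_i)Y(X_i)^\top$. Expanding about the maximizer over $D$ and integrating gives, almost surely for large $n$,
$$1=\int W_n\,dq\le Cn^{-d/2}e^{T_n}.\qquad∎$$
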